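# On the Cost of Reducing Heavy-Tailed Regression to Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators such as kernel Cauchy ridge regression attain almost the Gaussian convergence rate under noise without a mean. We ask whether such data can actually be turned into Gaussian data. The *cost* of doing so is the smallest $s$ for which a randomized map converts $n$ observations into $n$ observations with the same regression function $f^*$ and $N(0,s^2)$ noise, up to a small total variation error. The original noise is symmetric and unknown, and needs no moments. We characterize the cost for every class of bounded regression functions and designs, up to constant factors in cost and sample size and an additive $\log^{3/2}n$. The only obstruction is the estimation of the even moments of $f^*(X)$. For the unit ball of any bounded kernel, the cost is $O(\log^{3/2}n)$ under arbitrary designs. For Hölder smoothness $\alpha<d/2$, below the range of asymptotic equivalence theory, we find its exact order: $\sqrt{\log n}$ if $\alpha\ge d/4$, and $n^{(d-4\alpha)/(4d+16\alpha)}$ otherwise. Without smoothness the cost is $n^{1/4}$, while a reduction to two-valued responses costs exactly order $\log n$.

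## 1 Introduction

Much of regression theory assumes Gaussian or bounded noise. Robust regression rebuilds this theory for heavy-tailed noise, usually for one estimator and one criterion at a time. Wen, Betken and Koolen (2025) treat symmetric unimodal noise with a finite logarithmic moment. For $\alpha$-Hölder functions on a compact subset of $\mathbb R^d$, with $\alpha\le1$, their *kernel Cauchy ridge regressor* (KCRR) almost attains the Gaussian $L_2$-rate $n^{-2\alpha/(2\alpha+d)}$. Gaussian $L_2$-rates also hold for general function classes when the noise density is known and regular (Zhao and Yang, 2023), or when the variance is finite (Li and Neykov, 2026).

These results suggest that heavy-tailed data are nearly as informative as Gaussian data for every purpose, including testing, adaptation and confidence sets. Le Cam's (1986) deficiency makes this precise by asking whether one sample can be simulated from the other. For known regular noise and $d=1$, Grama and Nussbaum (2002) prove asymptotic equivalence with a Gaussian model when $\alpha>1/2$. For unknown noise with a regular density, Cai and Zhou (2009) obtain a Gaussian model from local medians when $d=1$ and $\alpha>3/4$. The usual theory of asymptotic equivalence stops at $\alpha=d/2$ (Brown and Low, 1996; Brown and Zhang, 1998; Reiß, 2008). For $d\ge2$, it therefore misses every smoothness level studied by Wen et al.

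In this paper, we transform each response separately, without averaging neighbouring observations, and we prove matching lower bounds. Our contributions are the following.

*(i)* For every class of bounded regression functions and designs, we show that simulating Gaussian data is equivalent, up to a polylogarithmic term, to estimating the even moments of $f^*(X)$.

*(ii)* We deduce that kernel regression with unknown symmetric noise reduces to Gaussian regression at polylogarithmic cost, for every bounded kernel and design.

*(iii)* For all Hölder classes with $\alpha<d/2$, we determine the cost up to constants. Heavy tails alone cost $\sqrt{\log n}$. Not knowing the noise law costs nothing more if $\alpha\ge d/4$, and a power of $n$ otherwise.

*(iv)* Without any smoothness, we reduce the model to regression with responses in $\{-B,B\}$, and show that $B\asymp\log n$ is necessary and sufficient.

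Section 2 introduces the problem and the method. Section 3 states the main results and compares them with earlier work. Section 4 contains the error analysis, Section 5 the proofs, and Section 6 the conclusion.

## 2 Robust Regression: Reduction to Gaussian Noise

### 2.1 Robust Regression

We observe $n\ge8$ independent copies $(X_i,Y_i)$ of
$$Y=f^*(X)+\epsilon,\tag{1}$$
where $X\sim P_X$ takes values in a measurable space and $\epsilon\sim Q$ is independent of $X$.

**Assumption 2.1.** We have $\|f^*\|_\infty\le1$, and $Q$ belongs to the set $\mathcal Q$ of symmetric laws with $\mathbb P(|\epsilon|>1)\le1/5$.

Every bounded function and every symmetric noise satisfy this after division by a large constant, which we treat as known. No density or moment is required. Define
$$\varphi(t):=\mathbb E\cos(t\epsilon),\quad g(t):=\mathbb E\cos(tf^*(X)),\quad \omega(t):=\mathbb E\cos(tY),\quad \mu_k:=\mathbb Ef^*(X)^k.$$
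Symmetry and $\mathbb P(|Y|\le2)\ge4/5$ give
$$\omega=\varphi g,\qquad \varphi(t)\ge\omega(t)\ge\tfrac45\cos\tfrac12-\tfrac15>\tfrac12\quad\text{for }|t|\le\tfrac14.\tag{2}$$

Throughout, $G\sim N(0,1)$. The Hermite polynomials are defined by $e^{ax-a^2/2}=\sum_ka^k\mathrm{He}_k(x)/k!$ and satisfy $\mathbb E\,\mathrm{He}_k(G)\mathrm{He}_l(G)=k!\,\mathbf 1\{k=l\}$. The constants $C_1,C_2$ are absolute. Other constants may depend on $\alpha$, $d$ and a tolerance $\delta\in(0,1/4]$.

### 2.2 The Cost of a Reduction

A *model* $\mathcal P$ is any set of pairs $(P_X,f^*)$ with $\|f^*\|_\infty\le1$. Let $\mathbb P^n_{f^*,Q}$ be the law of the sample, and let $\mathbb G^n_{f^*,s}$ be its law when the noise is $N(0,s^2)$. A *reduction* is a Markov kernel $K$ from samples to samples.

**Definition 2.2 (Gaussian Cost).** Set
$$\Delta_n(\mathcal P,s):=\inf_K\ \sup_{(P_X,f^*)\in\mathcal P,\ Q\in\mathcal Q}\mathrm{TV}\bigl(K\mathbb P^n_{f^*,Q},\,\mathbb G^n_{f^*,s}\bigr),$$
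and $s_n(\mathcal P,\delta):=\inf\{s\ge1:\Delta_n(\mathcal P,s)\le\delta\}$. We say that the noise is *known* when $\mathcal Q$ is replaced by one of its elements.

Suppose a procedure solves some statistical problem under $N(0,s^2)$ noise with probability $1-p$. Composed with a reduction of error $\delta$, it solves the same problem under every $Q\in\mathcal Q$ with probability at least $1-p-\delta$.

**Definition 2.3 (Moment Cost).** Let $r_n(\mathcal P,\delta)$ be the infimum of all $r\ge1$ for which there are possibly randomized estimators $\hat\mu_k$, based on $n$ observations, such that
$$|\hat\mu_k-\mu_k|\le r^k\sqrt{k!/n}\tag{3}$$
holds for all even $k\ge2$ with probability at least $1-\delta$, uniformly over $\mathcal P$ and $\mathcal Q$.

### 2.3 Hermite Resampling

The density of $N(u,s^2)$ is a power series in $u$. We replace each power $u^k$ by a bounded, almost unbiased estimate computed from the single response $u+\epsilon$. These estimates use the following differentiation rule.

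**Lemma 2.4.** *Let $m\in\mathbb N$ and $t_j:=\frac14\cos\frac{j\pi}{4m}$ for $0\le j\le4m$. For $1\le k\le m$ there are real weights $a_{jk}$ with $\sum_j|a_{jk}|\le2(11m)^k$ and the following property. If $b\in(0,1]$ and $F$ is analytic with $|F|\le A$ on the closed complex disc $|t|\le1/b$, then*
$$\Bigl|\sum_ja_{jk}F(t_j)-F^{(k)}(0)\Bigr|\le A(11m)^k(b/4)^m.$$

The method has parameters $s$, $m$ and $b$ satisfying
$$\|f^*\|_\infty\le b\le1,\qquad (b/4)^m\le n^{-1/2},\qquad s\ge500mR,\quad\text{where }R:=\sqrt{8\log n}.\tag{4}$$
The first two conditions always hold for $b=1$ and $m=\lceil\log n\rceil$. For a function $h$, put
$$\mathsf Th(x):=h(x)\mathbf 1\{|x|\le R\}-\mathbb E\bigl[h(G)\mathbf 1\{|G|\le R\}\bigr].$$
The operator $\mathsf T$ is a linear contraction of $L_2(N(0,1))$.

**Step 1.** Label each observation *training* or *active* by an independent fair coin. The first $N:=\lfloor n/4\rfloor$ training observations form the training sample. If there are fewer, return an arbitrary output.

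**Step 2.** Let $\bar\omega_j$ be the training average of $\cos(t_jY_i)$, and put $\hat\omega_j:=\bar\omega_j\vee\frac12$. From the training sample, compute estimates $\hat\mu_k$ for even $2\le k\le m$, and clip them to $[0,b^k]$. Define
$$\hat g(t):=1+\sum_{2\le k\le m,\ k\text{ even}}\frac{(-1)^{k/2}\hat\mu_kt^k}{k!},\qquad \psi_k(y):=\sum_ja_{jk}\frac{\hat g(t_j)}{\hat\omega_j}\cos\Bigl(t_jy-\frac{k\pi}2\Bigr)$$
for $1\le k\le m$, and $\psi_k:=0$ for $k>m$.

**Step 3.** Return $(X_i,Z_i)_{i\le n}$, with the $Z_i$ drawn independently as follows. For a training index, $Z_i\sim N(0,s^2)$. For an active index, $Z_i/s$ has density $1+2\mathsf Th_{Y_i}$ with respect to $N(0,1)$, where
$$h_y:=\sum_{k\ge1}\frac{\psi_k(y)}{k!\,s^k}\mathrm{He}_k.$$

The factor $2$ compensates for the training indices, so the output has the full sample size. The next lemma shows that Step 3 is well defined and can be carried out by rejection sampling. Its ideal counterpart uses
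$$h_u^*(x):=\sum_{k\ge1}\frac{u^k}{k!\,s^k}\mathrm{He}_k(x)=e^{ux/s-u^2/(2s^2)}-1.$$

**Lemma 2.5.** *Under (4), for all $y\in\mathbb R$ and $|u|\le1$, the functions $1+2\mathsf Th_y$ and $1+2\mathsf Th_u^*$ are probability densities with respect to $N(0,1)$, with values in $[\frac12,\frac32]$. Moreover, $\|\psi_k\|_\infty\le(50m)^k$.*

## 3 Main Results and Statements

### 3.1 The Gaussian Cost of an Arbitrary Model

**Theorem 3.1.** *For every $\delta\in(0,1/4]$ there are $C$ and $n_0$ such that, for every model $\mathcal P$ and all $n\ge n_0$,*
$$s_n(\mathcal P,\delta)\ge\frac\delta4\,r_n(\mathcal P,2\delta)\qquad\text{and}\qquad s_n(\mathcal P,2\delta)\le C\bigl(r_{\lfloor n/4\rfloor}(\mathcal P,\delta)+\log^{3/2}n\bigr).$$

The proof of the upper bound uses only the moments of order at most $\lceil\log n\rceil$. Thus estimating logarithmically many numbers suffices to transfer every Gaussian guarantee.

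**Corollary 3.2.** *There is an absolute constant $C$ such that $\Delta_n(\mathcal P,C\log^{3/2}n)\to0$ in each of the following cases.*

*(i) The design is arbitrary, and $f^*$ lies in the unit ball of a given separable reproducing kernel Hilbert space with measurable kernel $\kappa$ satisfying $\kappa(x,x)\le1$.*

*(ii) The noise is known, and $\mathcal P$ is arbitrary.*

### 3.2 The Exact Cost under Hölder Smoothness

Let $\mathcal P_\alpha$ consist of the uniform design on $[0,1]^d$ and the unit ball of the $\alpha$-Hölder space. That is, derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by one, and those of the highest order are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant one.

**Theorem 3.3.** *Let $0<\alpha<d/2$ and $\delta\in(0,1/4]$. As $n\to\infty$,*
$$s_n(\mathcal P_\alpha,\delta)\asymp\begin{cases}\sqrt{\log n},& d/4\le\alpha<d/2,\\[2pt] n^{\frac{d-4\alpha}{4(d+4\alpha)}},&0<\alpha<d/4.\end{cases}$$
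*In the first case there are $c,C>0$ with*
$$\Delta_n(\mathcal P_\alpha,c\sqrt{\log n})\to1,\qquad\Delta_n(\mathcal P_\alpha,C\sqrt{\log n})\to0.\tag{5}$$
*If the noise is known to be Cauchy with scale $1/4$, then (5) holds for every $0<\alpha<d/2$.*

The lower bounds hold for all reductions, including those that change the covariates. They use only Cauchy and Gaussian noise, so the theorem remains true for the noise laws in $\mathcal Q$ that satisfy the assumptions of Wen et al. (2025).

### 3.3 The Exact Cost without Smoothness

Let $\mathcal P_0$ contain all designs on $[0,1]^d$ and all measurable $f^*$ with $\|f^*\|_\infty\le1$. For $B\ge1$, define $\Delta_n^{\rm bin}(\mathcal P,B)$ as in Definition 2.2, with a target sample in which $Z\in\{-B,B\}$ and $\mathbb E[Z\mid X]=f^*(X)$.

**Theorem 3.4.** *We have $s_n(\mathcal P_0,\delta)\asymp n^{1/4}$. In contrast, there are absolute constants $c,C>0$ such that*
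$$\Delta_n^{\rm bin}(\mathcal P,B)\le\frac{C\log n}{B}+e^{-n/8}\quad\text{for every model }\mathcal P,$$
*while $\Delta_n^{\rm bin}(\mathcal P_0,B)\ge1/2$ whenever $1\le B<c\log n$.*

### 3.4 Comparison with Existing Results

**Comparison with Rates for the Cauchy Loss.** Take any estimator for responses in $[-1,1]$ whose squared $L_2$-error over a Hölder ball is at most $\varepsilon_n^2$ with high probability. Apply it to $Z_i/B$ and multiply the result by $B$. By Theorem 3.4, the error under (1) is $O(\varepsilon_n^2\log^2n)$ at any fixed confidence level. With least squares kernel regression (Eberts and Steinwart, 2013), this recovers the rate of KCRR without unimodality or a logarithmic moment. The direct analysis of KCRR gives a higher confidence level. The reduction, on the other hand, applies to every procedure and every criterion.

**Comparison with Earlier Reductions.** Grama and Nussbaum (2002) and Cai and Zhou (2009) reach a Gaussian model at constant cost for smooth functions. Theorem 3.3 shows that no constant suffices below $d/2$, even for known Cauchy noise, and identifies the optimal replacement. Lou, Bresler and Pananjady (2024) transform single observations with known Laplace, Erlang or uniform noise. They turn a signed kernel into a Markov kernel, following the rejection kernels of Brennan, Bresler and Huleihel (2018). Step 3 follows this strategy, and Corollary 3.2(ii) covers every known symmetric law.

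Three further ideas come from earlier work. Delaigle and Hall (2016) cancel unknown symmetric noise through ratios of characteristic functions. Efromovich and Samarov (1996) separate experiments by means of a quadratic functional. The exponent $4\alpha/(4\alpha+d)$ behind Theorem 3.3 is familiar from quadratic functionals and variance estimation (Bickel and Ritov, 1988; Laurent, 1996; Shen et al., 2020).

## 4 Error Analysis

By (2), $\mathbb E_\epsilon e^{it(u+\epsilon)}/\omega(t)=e^{itu}/g(t)$. The noise cancels, and the right side is analytic near zero even if $\varphi$ is not differentiable. Multiplying by $\hat g$ and differentiating $k$ times at zero recovers $(iu)^k$, up to the errors in the moments. This section quantifies the argument. We assume Assumption 2.1 and the first two conditions of (4).

### 4.1 Bounding the Bias

Let
$$\beta_k:=\sup_{|u|\le b}\bigl|\mathbb E_\epsilon\psi_k(u+\epsilon)-u^k\bigr|,$$
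where the expectation is over a fresh noise variable. For $r\ge1$, let $\mathcal A_r$ be the event that (3) holds for all even $2\le k\le m$. The clipping in Step 2 can only enlarge this event.

**Lemma 4.1.** *For all $k\ge1$,*
$$\mathbb E[\beta_k^2\mathbf 1_{\mathcal A_r}]\le k!\,\bigl(C_1(r+m)\bigr)^{2k}/n.$$
*Moreover, $\mathbb E\beta_1^2\le(C_1m)^2/n$ for any choice of moment estimates.*

### 4.2 Bounding the Total Variation Error

**Proposition 4.2.** *If $s\ge C_2(r+m\sqrt{\log n})$, then Hermite resampling $K$ satisfies*
$$\mathrm{TV}\bigl(K\mathbb P^n_{f^*,Q},\mathbb G^n_{f^*,s}\bigr)\le\mathbb P(\mathcal A_r^c)+\frac{C_2(r+m)}s+e^{-n/8}.$$

To obtain the moments, it is enough to estimate $\varphi$ at the nodes.

**Lemma 4.3.** *Suppose the training sample yields estimates $\hat\varphi_j\ge1/2$ with $\mathbb E|\hat\varphi_j-\varphi(t_j)|\le\rho$ for all $j$, where $\rho\ge n^{-1/2}$. Then there are moment estimates such that, for every $\delta'>0$,*
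$$\mathbb P(\mathcal A_r^c)\le\delta'\quad\text{for}\quad r=C_{\delta'}\,m\,(\sqrt n\rho)^{1/2}.$$

## 5 Proofs

We use the following classical facts. For a real polynomial $p$ of degree at most $m$, write $\|p\|:=\max_{[-1,1]}|p|$. The inequalities of Bernstein and Remez (see Borwein and Erdélyi, 1995) give
$$\Bigl|\frac{d}{d\theta}p(\cos\theta)\Bigr|\le m\|p\|,\qquad |p(z)|\le\bigl(|z|+\sqrt{1+|z|^2}\bigr)^m\|p\|\le e^{m|z|}\|p\|,\tag{6}$$
$$\|p\|\le(8/|S|)^m\sup_S|p|,\tag{7}$$
for $z\in\mathbb C$ and measurable $S\subset[-1,1]$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{TV}\Bigl(\bigotimes_iP_i,\bigotimes_iP_i'\Bigr)^2\le\frac12\sum_i\chi^2(P_i\|P_i').\tag{8}$$

### 5.1 Proofs Related to Section 2

**Proof of Lemma 2.4.** Let $P$ be a real polynomial of degree at most $m$, and put $p(x):=P(x/4)$. Every $\theta\in[0,\pi]$ is within $\pi/(8m)$ of some $j\pi/(4m)$. By (6), $\|p\|\le\max_j|P(t_j)|+\frac\pi8\|p\|$, so $\|p\|\le2\max_j|P(t_j)|$.

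Cauchy's estimate on the circle of radius $k/m$, together with (6), gives $|p^{(k)}(0)|\le(em)^k\|p\|$. Hence
$$|P^{(k)}(0)|\le2(11m)^k\max_j|P(t_j)|.$$
By the Hahn–Banach theorem there are weights with the stated norm such that $\sum_ja_{jk}P(t_j)=P^{(k)}(0)$. This identity extends to complex polynomials.

On $[-\frac14,\frac14]$, the function $F$ differs from its Taylor polynomial of degree $m$ by at most $A\sum_{l>m}(b/4)^l\le A(b/4)^m/3$. The claim follows. ∎

**Proof of Lemma 2.5.** Since $|\hat g(t_j)|\le\cosh\frac14$ and $\hat\omega_j\ge\frac12$, we have $|\psi_k|\le4.2(11m)^k\le(50m)^k$. Put $a:=50m/s$, so that $a\le aR\le1/10$. For $|x|\le R$, both $|h_y(x)|$ and $|h_u^*(x)|$ are at most
$$\sum_{k\ge1}\frac{a^k|\mathrm{He}_k(x)|}{k!}\le e^{aR+a^2/2}-1\le\frac18.$$
Their images under $\mathsf T$ are therefore bounded by $1/4$, and they have mean zero. ∎

### 5.2 Proofs Related to Section 3

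#### 5.2.1 Proofs Related to Section 3.1

**Proof of Theorem 3.1.** For the lower bound, let $s\ge1$ satisfy $\Delta_n(\mathcal P,s)\le\delta$, and take a reduction with error at most $3\delta/2$. From its output form
$$\hat\mu_k:=\frac1n\sum_is^k\mathrm{He}_k(Z_i/s).$$
If $Z=u+sG$ with $|u|\le1$, then
$$s^k\mathrm{He}_k(Z/s)=\sum_l\binom klu^{k-l}s^l\mathrm{He}_l(G).$$
This has mean $u^k$ and second moment at most $k!(2s)^{2k}$. Put $r:=4s/\delta$. Under $\mathbb G^n_{f^*,s}$, Chebyshev's inequality shows that (3) fails for some $k$ with probability at most $\sum_{k\ge2}(\delta/2)^{2k}\le\delta/2$. Thus $r_n(\mathcal P,2\delta)\le4s/\delta$.

For the upper bound, take $b=1$ and $m=\lceil\log n\rceil$. On the training sample, use estimators satisfying Definition 2.3 with $N$ observations and $r_0:=2r_N(\mathcal P,\delta)$. Since $n/N\le8$, we have $\mathbb P(\mathcal A_{2r_0}^c)\le\delta$. Proposition 4.2 completes the proof. ∎

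**Proof of Corollary 3.2.** Take $b=1$ and $m=\lceil\log n\rceil$. We verify the hypothesis of Lemma 4.3 with $\rho=O(n^{-1/2})$. In case (ii), take $\hat\varphi_j=\varphi(t_j)$.

In case (i), use half of the training sample to minimize the empirical risk of the loss $1-\cos((y-f(x))/4)$ over the unit ball, to accuracy $1/n$. Call the result $f_0$. The excess risk of any $f$ in the ball is
$$\varphi(\tfrac14)\,\mathbb E\bigl[1-\cos\bigl((f-f^*)(X)/4\bigr)\bigr]\ge\tfrac1{100}\|f-f^*\|^2_{L_2(P_X)}.$$
The loss is Lipschitz, and the ball has Rademacher complexity $O(n^{-1/2})$. Symmetrization and contraction give $\mathbb E\|f_0-f^*\|^2_{L_2(P_X)}=O(n^{-1/2})$.

Average $\cos(t_j(Y_i-f_0(X_i)))$ over the other half. Given $f_0$, this estimates $\varphi(t_j)$ with bias at most $\|f_0-f^*\|^2_{L_2(P_X)}/32$ and variance $O(1/n)$. Its maximum with $1/2$ is the required $\hat\varphi_j$.

In both cases $r=O(\log n)$ for each fixed $\delta'$. Proposition 4.2 then gives $\limsup_n\Delta_n(\mathcal P,2C_2\log^{3/2}n)\le\delta'$, and $\delta'$ is arbitrary. ∎

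#### 5.2.2 Proofs Related to Section 3.2

**Proof of Theorem 3.3, upper bounds.** We first subtract a rough estimate of $f^*$, so that a constant $m$ suffices.

*A pilot estimate.* Assign each index to a pilot set independently with probability $\theta:=n^{-2/3}$. For these indices, output $X_i$ with an independent $N(0,s^2)$ response. Divide $[0,1]^d$ into cubes of side $1/\lceil n^{1/(6d)}\rceil$. With probability $1-o(1)$, every cube contains at least $cn^{1/6}$ pilot points, and $n'\ge n/2$ observations remain.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the pilot average of $e^{iY/4}$ in each cube is within
$$O\bigl(n^{-1/13}+n^{-(\alpha\wedge1)/(6d)}\bigr)$$
of $\varphi(\frac14)e^{if^*(x)/4}$, for every $x$ in that cube. Let $f_0$ be four times the argument of this average. By (2), with probability $1-o(1)$ uniformly in $f^*$ and $Q$,
$$\|f^*-f_0\|_\infty\le b:=n^{-(\alpha\wedge1)/(14d)}.$$
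Condition on a pilot sample with these properties. We apply Hermite resampling to the remaining $n'$ pairs $(X_i,Y_i-f_0(X_i))$, and add $f_0(X_i)$ to the outputs. These pairs follow (1) with regression function $f^*-f_0$. The constant $m:=\lceil7d/(\alpha\wedge1)\rceil$ satisfies the second condition in (4).

*Estimating $\varphi$.* Let $J:=\lceil n^{2/(4\alpha+d)}\rceil$. Let $\Pi$ be the orthogonal projection in $L_2([0,1]^d)$ onto piecewise polynomials of degree at most $\lceil\alpha\rceil-1$ on $J^d$ equal cubes, with kernel $\Pi(x,x')$. For a node $t$, use the original training responses to form
$$U_t:=\frac1{N(N-1)}\sum_{i\ne l}\cos\bigl(t(Y_i-Y_l)\bigr)\Pi(X_i,X_l),\qquad N=\lfloor n'/4\rfloor.$$
The function $e^{itf^*}$ has modulus one and bounded Hölder norm. Hence
$$\mathbb EU_t=\varphi(t)^2\|\Pi e^{itf^*}\|_2^2=\varphi(t)^2\bigl(1-O(J^{-2\alpha})\bigr).$$
The conditional mean of a summand given one observation has second moment at most $\|\Pi e^{itf^*}\|_2^2\le1$. The summand itself has second moment at most $\operatorname{rank}\Pi=O(J^d)$. The variance formula for U-statistics gives $\operatorname{Var}U_t=O(n^{-1}+J^dn^{-2})$.

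Thus $\hat\varphi_j:=(U_{t_j}\vee\frac14)^{1/2}$ satisfies Lemma 4.3 with
$$\rho=C\bigl(n^{-1/2}+n^{-4\alpha/(4\alpha+d)}\bigr).$$
That lemma gives $r=O\bigl(1+n^{(d-4\alpha)/(4(d+4\alpha))}\bigr)$. For known noise it gives $r=O(1)$.

*Removing the pilot.* Let $s\ge C_2(r+m\sqrt{\log n})$. Apply Proposition 4.2 and average over the pilot. The whole output is within $\delta'+C_2(r+m)/s+o(1)$ of an i.i.d. sample with uniform design and conditional response law
$$(1-\theta)N(f^*(x),s^2)+\theta N(0,s^2).$$
This law has $\chi^2$-divergence at most $\theta^2(e-1)$ from $N(f^*(x),s^2)$. Since $n\theta^2\to0$, (8) yields
$$\Delta_n(\mathcal P_\alpha,s)\le\delta'+C_2(r+m)/s+o(1).$$
This proves the upper bounds on $s_n$. When $r=O(1)$, take $s=2C_2m\sqrt{\log n}$, let $n\to\infty$, and then let $\delta'\to0$. This gives the second limit in (5). ∎

**Proof of Theorem 3.3, logarithmic lower bound.** Let the noise be Cauchy with scale $1/4$. It belongs to $\mathcal Q$, and its log-density is $4$-Lipschitz. We show that a large Gaussian response carries more evidence than these data can supply.

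Choose $\nu>0$ with $\gamma:=1-2\alpha(1+\nu)/d>0$. Divide $[0,1]^d$ into $J^d$ cubes, where $J:=\lceil n^{(1+\nu)/d}\rceil$. Let $\chi_v$ be rescaled copies of one smooth bump with values in $[0,1]$, supported inside cube $v$ and equal to one on the concentric cube of half the side. Draw independent uniform signs $\sigma_v$ and put
$$f^*:=\eta\sum_v\sigma_v\chi_v,\qquad\eta:=c_0J^{-\alpha}.$$
For small $c_0$ this lies in the Hölder ball, and $\eta^2\asymp n^{\gamma-1}$. Put $\ell:=\lceil2/\nu\rceil$.

For an output sample, let $S$ be the set of cubes that contain exactly one point, this point lying in the central part and having response at least $16\ell s^2$. Consider the event
$$\mathcal E:=\Bigl\{|S|\ge n^{1-\gamma/2},\quad\frac1{|S|}\sum_{v\in S}\sigma_v>6\ell\eta\Bigr\}.$$

*Under any reduction.* With probability at least $1-J^d(n/J^d)^{\ell+1}\ge1-1/n$, no cube contains more than $\ell$ input points. Given the input and output, the signs are independent. Each input point contributes at most $8\eta$ to the log-odds of its sign, so the conditional means are at most $4\ell\eta$. If $|S|\ge n^{1-\gamma/2}$, the average over $S$ has conditional variance $o(\eta^2)$. Hence $\mathbb P(\mathcal E)\to0$, uniformly over reductions.

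*Under the Gaussian model.* With probability $1-o(1)$, at least $2^{-d-1}n$ points are central and alone in their cubes. Let $1\le s\le c\sqrt{\log n}$ with $c$ small. Given the covariates and signs, each such response exceeds $16\ell s^2$ independently, with probability at least $\mathbb P(G\ge17\ell s)\ge n^{-\gamma/4}$. Thus $|S|\ge n^{1-\gamma/2}$ with probability $1-o(1)$.

Given the sample, the signs in $S$ are independent with means at least $\tanh(16\ell\eta)\ge8\ell\eta$. Chebyshev's inequality gives $\mathbb P(\mathcal E)\to1$.

The difference between these two probabilities is at most the worst-case error of the reduction. This proves the first limit in (5), and $s_n\gtrsim\sqrt{\log n}$, for all $\alpha<d/2$. ∎

**Proof of Theorem 3.3, polynomial lower bound.** Let $\alpha<d/4$. We hide a rapidly varying signal in the noise variance by matching moments, as in Wang et al. (2008) and Shen et al. (2020).

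Put $J:=\lceil n^{2/(4\alpha+d)}\rceil$ and $\lambda:=c_0J^{-2\alpha}$. Fix an integer $q\ge2$ with $nJ^{-2\alpha q}\to0$. Let $\xi_v$ be i.i.d. bounded variables with the same first $q$ moments as $G$; Gaussian quadrature provides such a law. Take a smooth $\chi$ supported in $(-1,1)^d$ with $\sum_{v\in\mathbb Z^d}\chi(x-v)^2=1$, and set
$$W(x):=\sum_v\xi_v\chi(Jx-v).$$
This field is uniformly bounded. By additivity of cumulants, each $W(x)$ has the same first $q$ moments as $G$. Compare the hypotheses
$$H_0:\ f^*=0,\ Q=N(0,\tfrac14),\qquad H_1:\ f^*=\tfrac12\sqrt\lambda\,W,\ Q=N\bigl(0,\tfrac{1-\lambda}4\bigr).$$
Both are admissible for small $c_0$.

By Mehler's formula, the density of $N(\sqrt\lambda w,1-\lambda)$ with respect to $N(0,1)$ is $\sum_k\lambda^{k/2}\mathrm{He}_k(w)\mathrm{He}_k/k!$. Let $W'$ be an independent copy of $W$. The input laws then satisfy $1+\chi^2(H_1\|H_0)=\mathbb EI^n$, where
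$$I:=\int_{[0,1]^d}\sum_{k\ge0}\frac{\lambda^k}{k!}\mathrm{He}_k(W(x))\mathrm{He}_k(W'(x))\,dx\ \ge0.$$
Cramér's bound $\mathrm{He}_k(w)^2\le2\,k!\,e^{w^2/2}$ shows that the integrand is $1+O(\lambda)$. With moment matching, it also gives $\mathbb EI\le1+C\lambda^{q+1}$. Changing one of the $O(J^d)$ coefficients changes $I$ by $O(\lambda J^{-d})$. The exponential form of the bounded differences inequality yields
$$\mathbb EI^n\le\mathbb Ee^{n(I-1)}\le\exp\bigl(Cn\lambda^{q+1}+Cn^2\lambda^2J^{-d}\bigr)\le\exp\bigl(o(1)+Cc_0^2\bigr).$$
For small $c_0$, the input laws are therefore within total variation $1/10$. If $\Delta_n(\mathcal P_\alpha,s)\le1/4$, the corresponding Gaussian target laws are within $3/5$.

In the target model, $n^{-1}\sum_iZ_i^2-s^2$ has mean $\int(f^*)^2$ and variance $O(s^4/n)$, given $f^*$. Its mean is zero under $H_0$. Under $H_1$ it is at least $\lambda/8$ with probability $1-o(1)$, because $\int W^2$ has mean one and variance $O(J^{-d})$. If $s^2\le c\sqrt n\lambda$ with $c$ small, thresholding at $\lambda/16$ separates the target laws by at least $9/10$. This is a contradiction, so
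$$s_n^2\gtrsim\sqrt n\lambda\asymp n^{(d-4\alpha)/(2(d+4\alpha))}.\qquad∎$$

#### 5.2.3 Proofs Related to Section 3.3

**Proof of Theorem 3.4, upper bounds.** The estimates $\hat\mu_k=0$ give $r_n\le n^{1/4}$, so Theorem 3.1 gives $s_n\lesssim n^{1/4}$.

For the binary target, perform Steps 1 and 2 with $b=1$, $m=\lceil\log n\rceil$ and $\hat g=1$. We may assume $B\ge100m$, since otherwise the bound is trivial. Draw $Z_i\in\{-B,B\}$ with mean zero for training indices and mean $2\psi_1(Y_i)$ for active indices.

Replacing the active mean by $2f^*(X_i)$ would give exactly the target law, after averaging over the labels. Given the covariates, labels and training sample, the $\chi^2$-divergence per active index is at most $4\beta_1^2/(B^2-4)$. Apply (8) and Lemma 4.1, and add the probability $e^{-n/8}$ that Step 1 fails. ∎

**Proof of Theorem 3.4, lower bounds.**

*An indistinguishable family.* The even entire function $\zeta_0(y):=(y-\sin y)/y^3$ is positive and comparable to $(1+|y|)^{-2}$ on $\mathbb R$. It satisfies $|\zeta_0(w)|\le Ce^{|\operatorname{Im}w|}(1+|w|)^{-2}$ on $\mathbb C$. Hence $|\zeta_0(y+z)|\le Ce^{3|z|}\zeta_0(y)$ for real $y$.

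Apply Cauchy's estimate on circles of radius $k$, then normalize and rescale. We obtain an even entire density $\zeta$ and an absolute constant $\Lambda\ge1$ with
$$\int_{|y|>1}\zeta\le\tfrac1{10},\qquad|\zeta^{(k)}|\le\Lambda^k\zeta\ \text{ on }\mathbb R\text{ for all }k.\tag{9}$$

Put $b_0:=55^{-2}/\Lambda$. For $|b|\le b_0$, define $q_b:=\operatorname{sech}(b\partial)\zeta$ by substituting differentiation into the Taylor series of $\operatorname{sech}$. Its coefficients have modulus at most one. By (9), this series and those below converge absolutely, and $|q_b-\zeta|\le\zeta/2$. Taylor's formula gives
$$\frac{q_b(y-b)+q_b(y+b)}2=\zeta(y),\qquad\frac{q_b(y-b)-q_b(y+b)}2=-\sum_{k\text{ odd}}\tau_kb^k\zeta^{(k)}(y),\tag{10}$$
where $\tanh z=\sum_k\tau_kz^k$. In particular, $q_b$ is a probability density and its law belongs to $\mathcal Q$. For odd $k$, the partial fraction expansion of $\tanh$ gives
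$$|\tau_k|=2(2/\pi)^{k+1}\sum_{l\ge0}(2l+1)^{-k-1}\in[2^{-k},1].$$

Take the uniform design and $J$ cells of equal volume, with $J$ as large as needed for the given $n$. Let $\sigma(x)$ assign independent uniform signs to the cells. Consider $f^*=b\sigma$ with noise density $q_b$. The event $\mathcal D$ that the input points lie in distinct cells has probability at least $1-n^2/J$. By (10), given covariates in $\mathcal D$, the responses are i.i.d. with density $\zeta$ for every $b$.

*The Gaussian target.* The input laws for $b=0$ and $b=b_0$ are within $n^2/J$. The statistic $n^{-1}\sum_iZ_i^2-s^2$ separates their targets by $9/10$ if $s^2\le c\sqrt n$. Hence $s_n(\mathcal P_0,\delta)\gtrsim n^{1/4}$.

*The binary target.* Suppose a reduction has error at most $1/2$, and denote its output by $(X_i',Z_i)$. Let $V_i$ be the response of the output point in the cell of $X_i$ if there is exactly one such point, and zero otherwise. For odd $k$, define
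$$\gamma_k:=-\frac1n\sum_iV_i\frac{\zeta^{(k)}(Y_i)}{\zeta(Y_i)}-\mathbf 1\{k=1\},\qquad F(b):=\sum_{k\text{ odd}}\tau_k\gamma_kb^k.$$
Then $|\gamma_k|\le2B\Lambda^k$. Let $A:=n^{-1}\sum_iZ_i\sigma(X_i')$. Under the target law, the output cells are distinct and $|A-b|\le5B/\sqrt n$ with probability at least $24/25-n^2/J$. Under the reduction, this probability is smaller by at most $1/2$.

Condition on the input and output, each with distinct cells. The signs are then independent. By (10), $A-b$ has conditional mean $F(b)$ and variance at most $B^2/n$. Chebyshev's inequality gives, for large $J$,
$$\mathbb P\bigl(|F(b)|\le10B/\sqrt n\ \big|\ \mathcal D\bigr)\ge\tfrac25\qquad\text{for every }|b|\le b_0.$$
The conditional law of the input and output given $\mathcal D$ does not depend on $b$. By Fubini's theorem, with conditional probability at least $1/4$ the inequality holds on at least one fifth of $[-b_0,b_0]$.

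Put $u:=(b_0/8)\log n$. By Markov's inequality, with conditional probability at least $4/5$,
$$\frac1n\sum_i\frac{\zeta(Y_i-u)+\zeta(Y_i+u)}{2\zeta(Y_i)}\le5.\tag{11}$$
Fix a realization with both properties.

Truncate the series $x\mapsto F(b_0x)$ at degree $p:=\lfloor\log n/(4\log55)\rfloor$. The remainder on $[-1,1]$ is at most $2B\cdot55^{-2p}$. Apply (7) with $|S|\ge2/5$, then (6) and Cauchy's estimate on the unit circle. Since $20e<55$, for odd $k\le p$ we obtain
$$|\tau_k\gamma_k|b_0^k\le55^p\bigl(10Bn^{-1/2}+2B\cdot55^{-2p}\bigr)\le120Bn^{-1/4}.$$
The same final bound holds for $k>p$, because $|\gamma_k|b_0^k\le2B\cdot55^{-2k}$. Therefore
$$\Bigl|\frac1n\sum_iV_i\frac{\zeta(Y_i-u)-\zeta(Y_i+u)}{2\zeta(Y_i)}-u\Bigr|=\Bigl|\sum_{k\text{ odd}}\frac{\gamma_ku^k}{k!}\Bigr|\le120Bn^{-1/4}e^{2u/b_0}=120B.$$
Together with (11), this gives $u\le125B$, that is, $B\ge(b_0/1000)\log n$. ∎

### 5.3 Proofs Related to Section 4

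**Proof of Lemma 4.1.** For $k>m$, we have $\beta_k=b^k\le4^k(b/4)^m\le4^kn^{-1/2}$.

Let $k\le m$ and $|u|\le b$, and put $F_u(t):=e^{itu}\hat g(t)/g(t)$. On the disc $|t|\le1/b$, we have $|g|\ge2-\cosh1$ and $|\hat g|\le\cosh1$. Hence $|e^{itu}/g(t)|\le6$ and $|F_u|\le10$ there. By (2),
$$\mathbb E_\epsilon\psi_k(u+\epsilon)=\operatorname{Re}\Bigl[i^{-k}\sum_ja_{jk}F_u(t_j)\frac{\omega(t_j)}{\hat\omega_j}\Bigr],\qquad\Bigl|\frac{\omega(t_j)}{\hat\omega_j}-1\Bigr|\le2|\bar\omega_j-\omega(t_j)|.$$
For $l\le m$, the $l$-th derivative of $e^{itu}/g(t)$ at zero has modulus at most $6\,l!\le6m^l$. Leibniz's rule, applied to $F_u-e^{itu}=(\hat g-g)e^{itu}/g$, gives
$$|F_u^{(k)}(0)-(iu)^k|\le E_k:=6\sum_{2\le l\le k,\ l\text{ even}}\binom klm^{k-l}|\hat\mu_l-\mu_l|.$$
Combining these facts with Lemma 2.4 yields
$$\beta_k\le10(11m)^kn^{-1/2}+20\sum_j|a_{jk}|\,|\bar\omega_j-\omega(t_j)|+E_k.$$
By Minkowski's inequality, the middle term has $L_2$-norm at most $40(11m)^kN^{-1/2}$, and $N\ge n/8$. Finally, $E_1=0$, and on $\mathcal A_r$ we have $E_k\le6(r+m)^k\sqrt{k!/n}$. Both claims follow. ∎

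**Proof of Proposition 4.2.** Take $C_2$ large enough that (4) holds and $s\ge2C_1(r+m)$. By Hoeffding's inequality, Step 1 fails with probability at most $e^{-n/8}$.

Put $u_i:=f^*(X_i)$. Consider an ideal output in which each active index uses the density $1+2\mathsf Th^*_{u_i}$. Condition on the covariates, labels, training sample and moment estimates. The actual outputs are then independent, and an active index has density $1+2\mathsf T(\mathbb E_\epsilon h_{u_i+\epsilon})$. By Lemma 2.5, contractivity of $\mathsf T$ and orthogonality, its $\chi^2$-divergence from the ideal density is at most
$$8\bigl\|\mathbb E_\epsilon h_{u_i+\epsilon}-h^*_{u_i}\bigr\|^2_{L_2(N(0,1))}\le8\sum_{k\ge1}\frac{\beta_k^2}{k!\,s^{2k}}.$$
By (8), Jensen's inequality and Lemma 4.1, the actual and ideal outputs are within total variation
$$e^{-n/8}+\mathbb P(\mathcal A_r^c)+2\Bigl(\sum_{k\ge1}\bigl(C_1(r+m)/s\bigr)^{2k}\Bigr)^{1/2}\le e^{-n/8}+\mathbb P(\mathcal A_r^c)+\frac{3C_1(r+m)}s.$$

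The ideal output does not use the training responses. Given the covariates, averaging over the labels therefore makes the variables $Z_i/s$ independent with densities $1+\mathsf Th^*_{u_i}$. The Gaussian target has densities $1+h^*_{u_i}$. Since $\mathbb Eh_u^*(G)=0$, the total variation distance per index is at most
$$\mathbb E\bigl[|h_{u_i}^*(G)|\mathbf 1\{|G|>R\}\bigr]\le\bigl(e^{1/s^2}-1\bigr)^{1/2}\bigl(2e^{-R^2/2}\bigr)^{1/2}\le\frac2{sn^2}.$$
Summing over $i$ completes the proof. ∎

**Proof of Lemma 4.3.** For even $k\le m$, put $\hat\mu_k:=(-1)^{k/2}\sum_ja_{jk}\bar\omega_j/\hat\varphi_j$ before clipping. By (2),
$$|\bar\omega_j/\hat\varphi_j-g(t_j)|\le2|\bar\omega_j-\omega(t_j)|+2|\hat\varphi_j-\varphi(t_j)|.$$
Apply Lemma 2.4 to $g$, noting that $g^{(k)}(0)=(-1)^{k/2}\mu_k$. This gives $\mathbb E|\hat\mu_k-\mu_k|\le C(11m)^k\rho$. Since $\sqrt n\rho\ge1$, Markov's inequality yields
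$$\mathbb P(\mathcal A_r^c)\le C\sqrt n\rho\sum_{k\ge2}(11m/r)^k\le C\sum_{k\ge2}(11/C_{\delta'})^k\le\delta'$$
for sufficiently large $C_{\delta'}$. ∎

## 6 Conclusion

Regression with unknown symmetric noise can be converted into Gaussian regression at polylogarithmic cost precisely when its moment cost is polylogarithmic. This holds for every bounded kernel ball. Below the classical threshold $d/2$, it holds for Hölder classes exactly when $\alpha\ge d/4$. Guarantees for bounded responses transfer at logarithmic cost with no smoothness at all.

We do not know the best power of the logarithm in Theorem 3.1, and the constants have not been optimized for practical use. The construction relies on the independence of noise and covariates, which is what makes the noise cancel in (2).
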